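\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Limits of Pointwise Private Learning of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A private subspace learner must release most of the span of its data
without exposing any single vector. Moran and Yan (2026) showed that in
dimension $d$ it is enough to give up roughly $\log(1/\delta)/\varepsilon$
vectors per dimension. This is a guarantee on average. We ask how far it
can be made pointwise, so that the output contains \emph{every} vector
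that the data support well.

When support means surviving deletions, we prove that the price of all
$d$ dimensions can fall on one vector. Over every infinite field, and for
small $\delta$, we construct datasets of
$\Theta(d\log(1/\delta)/\varepsilon)$ vectors, any $d$ of which have the
same nonzero vector in their span, on which no private algorithm finds
even one nonzero vector of the span. Over a field of size $q$, we
determine the optimal number of deletions up to a constant factor. With
$\Lambda=\log(1/\delta)$, it is
$\bigl(\Lambda+d\sqrt{\Lambda\min\{\Lambda,\log q\}}\bigr)/\varepsilon$.

We then show that the obstruction disappears when deletions are random.
A private algorithm can output every vector that is likely to be spanned
by a random $\varepsilon/\operatorname{polylog}(d/\delta)$ fraction of the
data. Hence, with a $\operatorname{polylog}(d/\delta)/\varepsilon$ factor
more examples, a private learner has at most twice the expected error of
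the nonprivate span learner on all test distributions simultaneously.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The simplest way to learn a linear subspace is to output the span of the
positive examples. This learner has no false positives, and it is correct
on every point that the examples generate, whether or not the point
resembles the training data. In the language of linear equations, it
recovers every consequence of the system that it is given.

The span is not differentially private~\cite{DMNS06}, since one vector can
change it. A private algorithm must settle for part of it. Singhal and
Steinke~\cite{SS21} recover the whole subspace when the data are well
spread in it. For arbitrary data of rank $d$, Kaplan et al.~\cite{KMMST25}
output a subspace of the span that misses a number of input vectors
quadratic in $d$. The structural exponential mechanism of Moran and
Yan~\cite{MY26} lowers this number to about $d\log(1/\delta)/\varepsilon$.

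Worst-case sample complexity leaves little more to gain. Stemmer and
Tsfadia~\cite{ST26} showed that the bound of~\cite{MY26} for Littlestone
classes is tight even at VC dimension two. Dharangutte and
Sanyal~\cite{DS26a} obtained lower bounds for subspaces from independent
copies of the class of lines, and private sample complexity has since been
characterized for every class~\cite{DS26b,YDL26}.

These results count errors but do not say where they occur. For standard
basis vectors much more is known. A private histogram releases every
vector that appears about $\log(d/\delta)/\varepsilon$ times,
regardless of the other vectors~\cite{KKMN09}. Similarly, for a
real-valued monotone statistic one can release a value between its true
value and its value after a few deletions~\cite{FDY22,LRSS25}. The span
is a monotone statistic, and the loss of~\cite{MY26} per dimension is that
of a histogram. This suggests two possible improvements:
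\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{Arbitrary deletions:} Can the output contain every vector
that stays in the span after any $k$ deletions, with $k$ much smaller
than $d$?
\item \textbf{Random deletions:} Can the output contain every vector
that is likely to be spanned by a random $1/k$ fraction of the data,
with $k$ polylogarithmic in $d$?
\end{enumerate}

We answer the first question negatively (Theorem~\ref{thm:single}) and
find the optimal $k$ over every field (Theorem~\ref{thm:fields}). Over
large fields it is $\Theta(d\log(1/\delta)/\varepsilon)$. Over $\F_2$ the
leading term improves by a factor of $\sqrt{\log(1/\delta)}$, and by no
more. The only earlier lower bound on $k$ that we know of is
$\Omega(\log(1/\delta)/\varepsilon)$, obtained by repeating one vector.
Independent copies of that example do not increase $k$.

We answer the second question positively (Theorem~\ref{thm:random}).
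The span-selection procedure of~\cite{MY26} does not have this property
even for $k$ of order $\sqrt d$ (Section~\ref{sec:warmup}). If a record
may hold $s$ vectors, the overhead of our algorithm is linear in $s$, and
we prove that this is necessary.

The lower bounds use the hidden-chain argument of Stemmer and
Tsfadia~\cite{ST26}, in which each record names a member of a secret chain
of sets. We realize such a chain as a flag of subspaces, with only one
vector in each record. The algorithm applies the dimension penalty
of~\cite{MY26} repeatedly, to denser and denser parts of the span. Its
analysis uses a Chernoff bound for random subspaces that holds over any
field (Lemma~\ref{lem:chernoff}).

\section{Main Results}
\label{sec:results}

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/e$, and $0<\beta<1$.
Logarithms are natural unless a base is shown, and
\[
\Lambda=\log(1/\delta).
\]
As in~\cite{MY26}, neighboring datasets differ by the insertion or
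deletion of one record, and privacy must hold on all inputs.
Section~\ref{sec:prelim} recalls the definitions. The lower bounds apply
to all algorithms. We make no claim about the running time of our upper
bounds.

Until Section~\ref{sec:results-random}, a dataset $S$ is a finite sequence
of vectors in $\F^D$. Its \emph{rank} is $\dim\spn(S)$.

\begin{definition}[Robust and typical spans]
The \emph{$k$-robust span} $C_k(S)$ is the intersection of the spans of
all sequences obtained from $S$ by deleting at most $k$ entries.
A \emph{$p$-subsample} keeps each entry of $S$ independently with
probability $p$. The \emph{$p$-typical span} $K_p(S)$ is spanned by the
vectors that lie in the span of a $p$-subsample with probability at least
$1/2$. A subspace $V$ \emph{captures} a subspace $C$ on input $S$ if
$C\subseteq V\subseteq\spn(S)$.
\end{definition}

\subsection{A Lower Bound for a Single Vector}

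\begin{theorem}[Redundant data with no private consequence]
\label{thm:single}
Let $\F$ be an infinite field, and let $d,m\ge1$ be integers with
\[
m\le\frac1\varepsilon\log\frac{\varepsilon}{10d\delta}.
\]
There is a finitely supported distribution on pairs $(S,x)$, where $S$ is
a sequence of $md$ vectors in $\F^{d+1}$ of rank at most $d$ and $x$ is a
nonzero vector, with the following properties.
\begin{enumerate}
\item \textbf{Redundancy.} Every $d$ entries of $S$ have $x$ in their
span. In addition, $S$ has $\lfloor m/2\rfloor\lfloor\log_2d\rfloor$
disjoint subsequences that each have $x$ in their span.
\item \textbf{Hardness.} If an $(\varepsilon,\delta)$-differentially
private algorithm outputs a subspace $V$ of $\F^{d+1}$ on input $S$, then
\[
\Pr\bigl[\,\{0\}\ne V\subseteq\spn(S)
\ \text{ or }\ x\in V\ne\F^{d+1}\,\bigr]\le\frac14.
\]
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:lower}. The vector $x$ survives the
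deletion of all but a $1/m$ fraction of the data. Even so, a private
algorithm can neither find a nonzero vector in the span nor place $x$ in a
proper subspace. Appendix~\ref{sec:equations} restates the result for
linear equations.

\subsection{The Optimal Number of Deletions over Every Field}

Fix $\F,d,D,\varepsilon,\delta$. Let $k^*$ be the least $k$ for which some
$(\varepsilon,\delta)$-differentially private algorithm captures $C_k(S)$
with probability at least $2/3$ on every $S$ of rank at most $d$.

\begin{theorem}[Arbitrary deletions]
\label{thm:fields}
Let $\F$ be a field of size $q\in[2,\infty]$ and let $d\ge1$. Suppose that
$\delta\le(\varepsilon/(20d))^2$, $D\ge2d$, and $q^{D-1}\ge1/\delta$. Then
\[
k^*=\Theta\!\left(
\frac{\Lambda+d\sqrt{\Lambda\min\{\Lambda,\log q\}}}{\varepsilon}\right),
\]
with universal constants. The upper bound holds for every $D$.
\end{theorem}

The proof is in Section~\ref{sec:fields}. A subspace that misses at most
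$k$ input vectors contains $C_k(S)$. On inputs of length $n\ge d$, the
span-selection lemma~\cite[Lemma~3]{MY26} therefore gives
$k=O((d\Lambda+d\log(en/d))/\varepsilon)$. By Theorem~\ref{thm:fields},
the term $d\Lambda/\varepsilon$ is necessary for this weaker goal as soon
as $q\ge1/\delta$. For fields of constant size the correct term is
$d\sqrt\Lambda/\varepsilon$.

\subsection{Random Deletions and Distribution Shift}
\label{sec:results-random}

For the last theorem we allow each record to be a subspace of dimension at
most $s$. The span of a dataset is then the sum of its records. Single
vectors are the case $s=1$.

\begin{theorem}[Random deletions]
\label{thm:random}
Let $\F$ be a field and let $1\le s\le d$.
\begin{enumerate}
\item Set $L=\lceil\log_2(2d/\beta)\rceil$ and
\[
p=\frac{\varepsilon}{256L^3(\lceil s\Lambda\rceil+100L)}.
\]
Algorithm~\ref{alg:iterate} is $(\varepsilon,\delta)$-differentially
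private and always outputs a subspace of $\spn(S)$. If $S$ has rank at
most $d$, the output captures $K_p(S)$ with probability at least
$1-\beta$.
\item Suppose that $\F$ is infinite, $D>s$, and
$\delta\le(\varepsilon/(20s))^2$. If an
$(\varepsilon,\delta)$-differentially private algorithm captures $K_p(S)$
with probability at least $2/3$ on every $S$ of rank at most $d$, then
$p=O(\varepsilon/(s\Lambda))$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:random}. For constant $\beta$ and
$\delta\le1/d$, the two parts differ by a factor of $O(\log^3(2d))$. The
linear dependence on $s$ separates subspaces from sets, for which the
corresponding factor is about $\sqrt s$~\cite{GGK20}.

To state the consequence for learning, call the nonprivate rule that
outputs the span of the positive examples the \emph{span learner}.

\begin{corollary}[Learning under distribution shift]
\label{cor:shift}
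Let $p$ be as in Theorem~\ref{thm:random}(1) with $s=1$. There is a proper
$(\varepsilon,\delta)$-differentially private learner for subspaces of
dimension at most $d$ with the following guarantee. Fix a target, a
training distribution, and an integer $n_0\ge1$. Given $n\ge8n_0/p$
examples, with probability at least $1-2\beta$ its output has no false
positives and, for every test distribution at once, has error at most
twice the expected error of the span learner trained on $n_0$ examples.
\end{corollary}

We do not close the polylogarithmic gap in Theorem~\ref{thm:random}. We
also leave open how many \emph{disjoint} spanning subsequences a vector
needs in order to be captured. Over infinite fields,
Theorems~\ref{thm:single} and~\ref{thm:fields} place this number between
$\Omega(\Lambda\log d/\varepsilon)$ and $O(\Lambda d/\varepsilon)$.

\section{Technical Overview}
\label{sec:overview}

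We start with an example that separates average from pointwise
guarantees. We then describe the lower bounds and the algorithm
informally.

\subsection{A Vector That Span Selection Misses}
\label{sec:warmup}

The procedure of~\cite{MY26} chooses among the subspaces spanned by input
vectors. A candidate of dimension $j$ that contains $a$ input vectors has
weight $e^{\varepsilon a/2}\eta^j$, where $\eta\le\delta/8$.

Let $d\ge2$ and $x=e_d$, and let $S$ consist of the pairs $e_i,\,e_i+x$
for $i<d$. A $(d-1)^{-1/2}$-subsample contains a whole pair, and so spans
$x$, with probability at least $1-1/e$. The candidates containing $x$ are
the spaces $\spn(x,e_i:i\in I)$ with $I\ne\emptyset$, of weight
$\eta(e^{\varepsilon}\eta)^{|I|}$. For the same $I$, taking one vector
from each pair gives $2^{|I|}$ candidates that avoid $x$. Their total
weight is $(2e^{\varepsilon/2}\eta)^{|I|}\ge(e^\varepsilon\eta)^{|I|}$.
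Thus the output contains $x$ with probability at most $\delta/8$. Here the
subspace that should be released, $\spn(x)$, contains no input vector.

\subsection{Hidden Flags}

Choose a random flag $F_1\subset\cdots\subset F_{d+1}=\F^{d+1}$, and draw
$m$ random vectors from each of $F_1,\ldots,F_d$. A hyperplane that does
not contain $F_1$ contains no $F_j$, so it misses almost all the data.
Hence the vectors at \emph{all} levels support $F_1$.

On the other hand, only $m$ vectors depend on a given $F_j$. If they are
deleted, $F_j$ can be almost any subspace between $F_{j-1}$ and $F_{j+1}$.
A nonzero vector of the span lies in $F_j\setminus F_{j-1}$ for some $j$,
and together with $F_{j-1}$ it determines $F_j$. Group privacy for $m$
records forbids this. This last step is the word-finding argument
of~\cite{ST26}.

\paragraph{Small fields.}
Over $\F_2$ there are only three choices for $F_j$. We therefore use steps
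of dimension $b$. A subspace between the first and last data levels
contains all of the first step and none of the step above the data.
Somewhere it passes from at least half of one step to less than half of
the next. This is a coincidence of probability about $q^{-b^2/4}$, so
$b\approx\sqrt{\Lambda/\log q}$ suffices. The upper bound uses the same
count: there are at most $q^{b^2}$ subspaces between two robust spans
whose dimensions differ by $b$.

\subsection{Iterating the Dimension Penalty}

Draw $t$ subsamples with spans $U_1,\ldots,U_t$, and let $\Psi$ maximize
$\sum_g\dim(W\cap U_g)-\tau\dim W$ over subspaces $W$. For coordinate
subspaces, $\Psi$ keeps the coordinates that occur more than $\tau$ times.
In general it is a step of the Harder--Narasimhan filtration of the
family~\cite{FW94}, and it is monotone in the data by Topkis's
argument~\cite{Topkis78}.

To make $\Psi$ private, we reweight the law of the subsamples by
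$\delta^{\dim\Psi}$. A record that changes $\Psi$ then costs a factor of
$\delta$. This is the rank bonus of~\cite{MY26}, placed on subsamples
instead of candidates. Related uses of subsampling for monotone scores
appear in~\cite{BLMS26,DS26b}.

The reweighting has the effect of about $\Lambda$ deletions per penalized
dimension. These may be aimed at a few well-supported directions and
destroy them. However, each such direction costs many more than $\Lambda$
deletions, so at most half as many dimensions are lost as were penalized.
We now repeat with a slightly higher threshold, penalizing only dimensions
that have not yet been released. The expected number of missing dimensions
is roughly halved in each round.

\section{Technical Preliminaries}
\label{sec:prelim}

Write $[n]=\{1,\ldots,n\}$. An algorithm $\mathcal A$ is
$(\varepsilon,\delta)$-differentially private if
$\Pr[\mathcal A(S)\in\mathcal E]\le
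e^\varepsilon\Pr[\mathcal A(S')\in\mathcal E]+\delta$
for all neighboring $S,S'$ and all output events $\mathcal E$. When the
output is a subspace $V$, we assume that $\dim(V\cap F)$ is measurable for
each fixed subspace $F$. Training and test distributions are taken to be
countably supported, only to avoid questions of measurability.

We use closure under postprocessing and the fact that privacy parameters
add under adaptive composition~\cite{DR14}. If $S'$ is obtained from $S$
by $m$ deletions, iterating the definition gives
\begin{equation}
\Pr[\mathcal A(S)\in\mathcal E]\le
e^{m\varepsilon}\left(\Pr[\mathcal A(S')\in\mathcal E]
+\frac\delta\varepsilon\right),
\label{eq:group}
\end{equation}
because $\sum_{i<m}e^{i\varepsilon}\le e^{m\varepsilon}/\varepsilon$.

We also need the following special case of the structural exponential
mechanism. It is close to the choosing mechanism of~\cite{BNS16}.

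\begin{lemma}[Selection with two ranks {\cite[Theorem~2]{MY26}}]
\label{lem:select}
Let $\sigma_S:\mathcal Y\to\mathbb R_{\ge0}$ be scores such that
$|\sigma_S(y)-\sigma_{S'}(y)|\le\Delta$ for all $y$ and all neighboring
$S,S'$. Suppose that on every $S$ at most $B\ge1$ elements have positive
score. There is an $(\varepsilon,\delta)$-differentially private algorithm
that outputs an element of positive score with probability at least
$1-\beta$ whenever
\[
\max_y\sigma_S(y)>
\frac{2\Delta}{\varepsilon}\log\frac{16B(B+1)}{\beta\delta}.
\]
\end{lemma}

To derive it, give rank zero to $\mathcal Y$ and add a symbol $\bot$ of
rank one and score zero. The candidates are $\bot$ and the elements of
positive score. A candidate that disappears on a neighbor has score at
most $\Delta$ and is mapped to $\bot$.

\section{Proof of the Single-Vector Lower Bound}
\label{sec:lower}

A \emph{flag with $N$ levels and step $b$} is a chain
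\[
\{0\}=F_0\subset F_1\subset\cdots\subset F_{N+1}=\F^{(N+1)b},
\qquad \dim F_j=jb.
\]
We regard $F_{N+1}$ as a coordinate subspace of the ambient space, and
write $F_{-j}=(F_i)_{i\ne j}$. For a subspace $V$, put
\[
a_j=\dim(V\cap F_j)-\dim(V\cap F_{j-1})\in\{0,\ldots,b\}.
\]

\begin{definition}[Descents and hidden flags]
The subspace $V$ has a \emph{descent} at $j\in[N]$ if
$a_j\ge b/2>a_{j+1}$. A finitely supported random flag is
\emph{$\gamma$-hidden} if, for every $j\in[N]$, every subspace chosen as a
function of $F_{-j}$ has a descent at $j$ with probability at most
$\gamma$.
\end{definition}

\begin{lemma}[Private outputs have no descents]
\label{lem:descent}
Draw a $\gamma$-hidden flag. Given the flag, draw $N$ independent blocks
of $m$ records, where the law of block $j$ is finitely supported and
depends only on $F_j$. Let $S$ be their concatenation. The output of an
$(\varepsilon,\delta)$-differentially private algorithm on $S$ has a
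descent with probability at most
$Ne^{m\varepsilon}(\gamma+\delta/\varepsilon)$.
\end{lemma}

\begin{lemma}[Hidden flags over infinite fields]
\label{lem:infinite}
Let $\F$ be infinite. For every $N\ge1$ and $\gamma>0$ there is a
$\gamma$-hidden flag with $N$ levels and step one, in which
$e_{N+1}\notin F_N$ always.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Fix $j$ and let $S'$ be $S$ without block $j$. Given $F_{-j}$, the output
on $S'$ is independent of $F_j$. It therefore has a descent at $j$ with
probability at most $\gamma$. For each fixed flag and dataset,
apply~\eqref{eq:group} to the set of outputs with a descent at $j$. Then
average over the flag and dataset, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infinite}]
Fix a finite set $A\subset\F$ with $|A|\ge2/\gamma$. We define independent,
finitely supported random vectors $g_{N+1},\ldots,g_1$ with
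$g_j\in e_j+\spn(e_{j+1},\ldots,e_{N+1})$. Let $g_{N+1}=e_{N+1}$. For
$j\le N$, let $Y_j$ be the finite set of vectors $ag$ with $a\in A$ and
$g$ in the support of $g_{j+1}$. Set
\[
g_j=e_j+\sum_{y\in Y_j}n_y\,y,
\]
where the integers $n_y$ are fresh, independent, and uniform in $[|A|]$.
Adding a fixed $y\in Y_j$ to $g_j$ shifts one coefficient by one, so it
changes the law of $g_j$ by at most $1/|A|$ in total variation. The
vectors $g_j$ form a basis. Let $F_j=\spn(g_1,\ldots,g_j)$, so that
$e_{N+1}\notin F_N$.

Fix $j\in[N]$ and a rule that chooses $V$ from $F_{-j}$. Replace $g_j$ by
$g_j+ag_{j+1}$, with $a$ uniform in $A$. This changes the joint law of the
vectors by at most $1/|A|$. It leaves $F_{-j}$, and hence $V$, unchanged,
and different values of $a$ give different subspaces $F_j$. A descent at
$j$ means that $a_j=1$ and $a_{j+1}=0$, which forces
\[
F_j=F_{j-1}+(V\cap F_{j+1}).
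\]
At most one value of $a$ satisfies this. The probability of a descent
under the original law is therefore at most $2/|A|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take the flag of Lemma~\ref{lem:infinite} with $N=d$ and
$\gamma=\delta/\varepsilon$, and let $x$ generate $F_1$. Fix a basis of
each subspace that can occur in the flag, depending only on that subspace.
Fix a finite set $A'\subset\F$ with $|A'|\ge5d\,2^{md}$. Block $j$
consists of $m$ combinations of the basis of $F_j$, with all coefficients
independent and uniform in $A'$.

\paragraph{Redundancy.}
Condition on the flag. A subspace that does not contain $F_1$ omits some
basis vector of every $F_j$ with $j\ge1$. Fixing the other coefficients
shows that it contains any given entry of $S$ with probability at most
$1/|A'|$.

Fix $j\in[d]$ and $j$ positions in the first $j$ blocks. If the entries at
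these positions are linearly independent, they span $F_j\supseteq F_1$.
So if their span does not contain $F_1$, some entry lies in the span of
its predecessors, and that span does not contain $F_1$. This has
probability at most $d/|A'|$. There are at most $2^{md}$ sets of
positions. Hence the following event $\mathcal G$ has probability at least
$4/5$: for every $j\in[d]$, any $j$ entries of the first $j$ blocks have
$x$ in their span.

On $\mathcal G$, the case $j=d$ is the first assertion. For
$1\le i\le\lfloor\log_2d\rfloor$, the blocks with indices in
$(2^{i-1},2^i]$ hold $m2^{i-1}$ entries. They supply $\lfloor m/2\rfloor$
disjoint subsequences of length $2^i$, each with $x$ in its span.

\paragraph{Hardness.}
If $\{0\}\ne V\subseteq\spn(S)\subseteq F_d$, then $a_j=1$ for some
$j\le d$ and $a_{d+1}=0$. If $x\in V\ne\F^{d+1}$, then $a_1=1$ and some
later $a_j$ is zero. In both cases $V$ has a descent. By
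Lemma~\ref{lem:descent}, this has probability at most
$2de^{m\varepsilon}\delta/\varepsilon\le1/5$. Conditioning on $\mathcal G$
raises the bound to at most $1/4$, and gives the required distribution.
\end{proof}

\section{Arbitrary Deletions over Every Field}
\label{sec:fields}

We now prove Theorem~\ref{thm:fields}. Put
$\kappa=\max\{1,\sqrt{\Lambda/\log q}\}$, with $\kappa=1$ for infinite
fields. The claim is that
\[
k^*=\Theta\!\left(\frac\Lambda\varepsilon
\left(1+\frac d\kappa\right)\right).
\]

\subsection{The Lower Bound}

\begin{lemma}[Hidden flags over finite fields]
\label{lem:finite}
Over $\F_q$, a uniformly random flag with $N$ levels and step $b$ is
$4q^{-b^2/4}$-hidden.
\end{lemma}

\begin{proof}
Fix $j$, $F_{-j}$, and $V$. Then $\bar F=F_j/F_{j-1}$ is a uniformly
random $b$-dimensional subspace of the $2b$-dimensional space
$F_{j+1}/F_{j-1}$. Let $\bar V$ be the image of $V\cap F_{j+1}$ in that
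space. Its dimension $v=a_j+a_{j+1}$ is fixed, and
$\dim(\bar V\cap\bar F)=a_j$.

Let $a$ be the least integer with $a\ge b/2$ and $v-a<b/2$. A descent
requires $\bar F$ to contain an $a$-dimensional subspace of $\bar V$, so
we may assume that $a\le\min\{v,b\}$. The number of such subspaces is at
most $q^{a(v-a)}\prod_{i\ge1}(1-q^{-i})^{-1}\le4q^{a(v-a)}$. Each lies in
$\bar F$ with probability
\[
\prod_{i=0}^{a-1}\frac{q^b-q^i}{q^{2b}-q^i}\le q^{-ab}.
\]
The probability of a descent is thus at most
$4q^{-a(b-(v-a))}\le4q^{-b^2/4}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fields}]
Let $m=\lfloor\Lambda/(2\varepsilon)\rfloor$. The assumption on $\delta$
gives
\[
m\ge2,\qquad e^{m\varepsilon}\le\delta^{-1/2},\qquad
d\sqrt\delta/\varepsilon\le1/20.
\]
Since $C_k(S)$ decreases with $k$, ruling out one value of $k$ rules out
all smaller values.

\paragraph{One repeated vector.}
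Choose a uniformly random line from a finite set of at least $1/\delta$
lines in $\F^D$, and let $S$ consist of $m$ copies of a generator. The
only subspace that captures $C_{m-1}(S)$ is this line. Comparing with the
empty dataset through~\eqref{eq:group}, it is output with probability at
most $\delta^{-1/2}(\delta+\delta/\varepsilon)\le1/10$. Hence $k^*\ge m$.

\paragraph{Infinite fields.}
Theorem~\ref{thm:single} applies with this $m$, and $x\in C_{(m-1)d}(S)$.
Intersecting the output with $\F^{d+1}$ preserves privacy and capture.
Hence $k^*>(m-1)d$, as required.

\paragraph{Finite fields.}
Let $b=\lceil2\kappa\rceil$, so that $2\le b\le3\kappa$ and
$q^{-b^2/4}\le\delta$. If $b>d$, then $d/\kappa<3$. If $m<8b$, then
$\Lambda/2-1<24\sqrt{\Lambda/\log2}$, so $\Lambda$ and
$d\le e^{\Lambda/2}$ are bounded by universal constants. In both cases the
bound $k^*\ge m$ suffices.

Otherwise let $N=\lfloor d/b\rfloor\ge1$, and draw a uniform flag with $N$
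levels and step $b$. It fits in $\F^D$ because $(N+1)b\le2d$. Block $j$
consists of $m$ independent uniform vectors of $F_j$. Write $n=mN\ge16$
and $k=\lfloor n/8\rfloor$.

If $F_1\not\subseteq C_k(S)$, some linear functional on $F_N$ is nonzero
on $F_1$ and vanishes on $n-k$ entries. Given the flag, a fixed functional
that is nonzero on $F_1$ vanishes on each entry independently with
probability $1/q$. Since $Nb\le n/8$ and
$\binom nk\le(8e)^{n/8}\le q^{5n/8}$,
\[
\Pr[F_1\not\subseteq C_k(S)]
\le q^{Nb}\binom nk q^{-(n-k)}\le q^{-n/8}\le\frac14.
\]
An algorithm that captures $C_k(S)$ with probability $2/3$ would therefore
satisfy $F_1\subseteq V\subseteq F_N$ with probability at least $1/2$.
Such a $V$ has $a_1=b$ and $a_{N+1}=0$, so it has a descent. By
Lemmas~\ref{lem:descent} and~\ref{lem:finite}, a descent has probability
at most
\[
d\,\delta^{-1/2}(4\delta+\delta/\varepsilon)
\le5d\sqrt\delta/\varepsilon\le1/4.
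\]
We conclude that $k^*>n/8\ge md/(48\kappa)$.
\end{proof}

\subsection{The Matching Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fields}]
For neighboring $S,S'$ and every $j\ge0$,
\begin{equation}
C_{j+1}(S)\subseteq C_j(S').
\label{eq:interleave}
\end{equation}
Indeed, whatever remains of $S'$ after at most $j$ deletions contains a
sequence obtained from $S$ by at most $j+1$ deletions.

Let $b=\lceil\kappa\rceil-1$. If $b=0$, set $B=(d+1)^2$. Otherwise $q$ is
finite and $q^{b^2}\le1/\delta$, and we set $B=(d+1)^2q^{b^2}$. Let
$\ell_0$ be the least integer larger than
$(4/\varepsilon)\log(48B(B+1)/\delta)$, so that
$\ell_0=O(\Lambda/\varepsilon)$. Finally, put
\[
k=2\ell_0\left(\left\lfloor\frac d{b+1}\right\rfloor+1\right)
=O\!\left(\frac\Lambda\varepsilon\left(1+\frac d\kappa\right)\right).
\]

Define $\sigma_S(V)$ to be the largest integer $\ell\ge1$ for which there
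are indices $\ell\le i\le j\le k-\ell$ with
\[
C_j(S)\subseteq V\subseteq C_i(S),\qquad
\dim C_{i-\ell}(S)\le\min\{d,\ \dim C_{j+\ell}(S)+b\}.
\]
If there is no such $\ell$, let $\sigma_S(V)=0$. A subspace of positive
score captures $C_k(S)$.

If $(i,j,\ell)$ works for $S$ and $\ell\ge3$, then
by~\eqref{eq:interleave} the triple $(i-1,j+1,\ell-2)$ works for every
neighbor of $S$. Thus the score has sensitivity at most two. At most $d+1$
distinct robust spans have dimension at most $d$. Between two whose
dimensions differ by at most $b$ there are at most $q^{b^2}$ subspaces, or
one if $b=0$. Thus at most $B$ subspaces have positive score.

Now let $S$ have rank at most $d$. Divide $[0,k]$ into consecutive
intervals of length $2\ell_0$. There are more than $d/(b+1)$ of them, so
across one of them $\dim C_j(S)$ drops by at most $b$. The robust span at
its midpoint has score at least $\ell_0$. Lemma~\ref{lem:select}, with
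$\Delta=2$ and $\beta=1/3$, gives the algorithm.
\end{proof}

\section{Random Deletions}
\label{sec:random}

Section~\ref{sec:dense} defines the statistic used in each round, and
Section~\ref{sec:concentration} proves the probabilistic lemmas.
Section~\ref{sec:algorithm} then proves Theorem~\ref{thm:random}, and
Section~\ref{sec:shift} derives Corollary~\ref{cor:shift}.

\subsection{Basic Properties of Dense Subspaces}
\label{sec:dense}

For subspaces $U$ and $W\subseteq W'$, write
$\partial_U(W,W')=\dim(W'\cap U)-\dim(W\cap U)$. For a list
$\mathcal U=(U_1,\ldots,U_t)$ and a real number $\tau$, write
\[
\partial_{\mathcal U}=\sum_{g=1}^t\partial_{U_g},\qquad
f_{\mathcal U,\tau}(W)=\sum_{g=1}^t\dim(W\cap U_g)-\tau\dim W.
\]

\begin{lemma}[Increments]
\label{lem:increments}
For $W\subseteq W'$ and $U\subseteq U'$,
\begin{gather}
0\le\partial_U(W,W')\le\dim W'-\dim W,\label{eq:inc1}\\
\partial_U(W,W')\le\partial_{U'}(W,W')
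\le\partial_U(W,W')+\dim U'-\dim U.\label{eq:inc2}
\end{gather}
For any subspaces $W,Y$, the function $f=f_{\mathcal U,\tau}$ satisfies
\begin{equation}
f(W)-f(W\cap Y)\le f(W+Y)-f(Y).
\label{eq:super}
\end{equation}
\end{lemma}

\begin{lemma}[The smallest maximizer]
\label{lem:maximizer}
For $\tau>0$, the function $f_{\mathcal U,\tau}$ has a smallest maximizer
$\Psi_\tau(\mathcal U)$. It is contained in $U_1+\cdots+U_t$. If
$U_g\subseteq U'_g$ for all $g$, then
$\Psi_\tau(\mathcal U)\subseteq\Psi_\tau(\mathcal U')$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:increments}]
The number $\partial_U(W,W')$ is the dimension of the image of $W'\cap U$
in $W'/W$. This gives~\eqref{eq:inc1}. It also gives~\eqref{eq:inc2},
because $W'\cap U$ has codimension at most $\dim U'-\dim U$ in
$W'\cap U'$. The natural isomorphism $W/(W\cap Y)\to(W+Y)/Y$ sends the
image of $W\cap U$ into the image of $(W+Y)\cap U$. Hence
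$\partial_U(W\cap Y,W)\le\partial_U(Y,W+Y)$. Summing over the list
gives~\eqref{eq:super}, since the terms involving $\tau$ agree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maximizer}]
The function $f=f_{\mathcal U,\tau}$ takes finitely many values.
By~\eqref{eq:super}, its maximizers are closed under intersection, so a
smallest one exists. Intersecting with $\sum_gU_g$ does not decrease $f$,
which proves the containment. Finally, let $f'=f_{\mathcal U',\tau}$,
$W=\Psi_\tau(\mathcal U)$, and $Y=\Psi_\tau(\mathcal U')$.
By~\eqref{eq:inc2} and~\eqref{eq:super},
\[
f(W)-f(W\cap Y)\le f'(W)-f'(W\cap Y)\le f'(W+Y)-f'(Y)\le0.
\]
Thus $W\cap Y$ also maximizes $f$, and $W\subseteq Y$.
\end{proof}

\subsection{Concentration and Coupling}
\label{sec:concentration}

The next lemma controls all subspaces at once, although there may be
infinitely many. It is in the spirit of Karger's sampling theorem for
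matroids~\cite{Karger98}. Its potential function plays the role of the
trace exponential in the matrix Chernoff bound~\cite{AW02}.

\begin{lemma}[A Chernoff bound for subspaces]
\label{lem:chernoff}
Let $U$ be a finitely supported random subspace of a space $E$ of
dimension at most $d$, and let $U_1,\ldots,U_t$ be independent copies. Let
$0\le\theta\le1$ and $0<w\le1$, with $\theta t$ and $wt$ integers. Suppose
that $\E\dim(W\cap U)\le\theta\dim W$ for every subspace $W\subseteq E$.
Then, except with probability at most
\[
\zeta=\frac{20d}{w^2}\,e^{-w^2t/8},
\]
every subspace $W\subseteq E$ satisfies
$\sum_g\dim(W\cap U_g)\le(\theta+w)t\dim W$.
\end{lemma}

\begin{proof}
For $0\le j\le t$ and $\tau\in\mathbb Z$, let
$f_{j,\tau}=f_{(U_1,\ldots,U_j),\tau}$ and
$G_j(\tau)=\max_{W\subseteq E}f_{j,\tau}(W)$. This is a nonnegative
integer. Condition on $U_1,\ldots,U_j$, and let $Y$ maximize
$f_{j,\tau-1}$. By~\eqref{eq:inc1} and~\eqref{eq:super}, every $W$
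satisfies
\[
f_{j+1,\tau}(W)-f_{j+1,\tau}(W\cap Y)
\le f_{j,\tau-1}(W)-f_{j,\tau-1}(W\cap Y)\le0.
\]
So $f_{j+1,\tau}$ has a maximizer inside $Y$, and
\[
G_{j+1}(\tau)\le G_j(\tau)+\dim(Y\cap U_{j+1}).
\]
Evaluating $f_{j,\tau-2}$ at $Y$ shows that
$\dim Y\le G_j(\tau-2)-G_j(\tau-1)$. Since $U_{j+1}$ is independent of
$Y$, we obtain
\begin{equation}
\E G_{j+1}(\tau)\le
\E G_j(\tau)+\theta\bigl(\E G_j(\tau-2)-\E G_j(\tau-1)\bigr).
\label{eq:recurrence}
\end{equation}

Let $y=w/4$, $z=1+y$, and
$\Phi_j=\sum_{\tau\in\mathbb Z}z^\tau\,\E G_j(\tau)$. The sum converges
because $G_j(\tau)$ vanishes for $\tau\ge j$ and grows at most linearly as
$\tau\to-\infty$. We have $\Phi_0\le dz/(z-1)^2\le20d/w^2$,
and~\eqref{eq:recurrence} gives
$\Phi_{j+1}\le(1+\theta(y+y^2))\Phi_j$.

The conclusion fails exactly when $G_t(\tau)\ge1$ for
$\tau=(\theta+w)t$. By Markov's inequality and $\log z\ge y-y^2/2$, this
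has probability at most
\[
z^{-\tau}\Phi_t
\le\Phi_0\exp\!\Bigl(t\bigl[\theta(y+y^2)-(\theta+w)(y-y^2/2)\bigr]\Bigr)
\le\Phi_0e^{t(2y^2-wy)}\le\zeta.\qedhere
\]
\end{proof}

\begin{lemma}[Sampling around a maximizer]
\label{lem:twosided}
Let $U,E,\theta,w,t,\zeta$ and $\mathcal U=(U_1,\ldots,U_t)$ be as in
Lemma~\ref{lem:chernoff}, but drop the assumption on $\E\dim(W\cap U)$.
Let $P$ maximize $\E\dim(W\cap U)-\theta\dim W$ over $W\subseteq E$. Each
of the following holds with probability at least $1-\zeta$:
\begin{enumerate}
\item $\partial_{\mathcal U}(P,W)\le(\theta+w)t(\dim W-\dim P)$ for all
$P\subseteq W\subseteq E$;
\item $\partial_{\mathcal U}(W,P)\ge(\theta-w)t(\dim P-\dim W)$ for all
$W\subseteq P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:chernoff} to $(U+P)/P$ in $E/P$.
Its intersection with $W/P$ has dimension $\partial_U(P,W)$. The
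expectation of this is at most $\theta(\dim W-\dim P)$, by the choice of
$P$.

For the second, take annihilators in the dual of $P$. For $W\subseteq P$,
\[
\dim\bigl(W^\perp\cap(U\cap P)^\perp\bigr)
=\dim P-\dim W-\partial_U(W,P).
\]
By the choice of $P$, the expectation is at most $(1-\theta)\dim W^\perp$.
Apply Lemma~\ref{lem:chernoff} to $(U\cap P)^\perp$, with $1-\theta$ in
place of $\theta$.
\end{proof}

The last lemma is a one-sided form of Marton's coupling
argument~\cite{Marton96}. On a finite ground set, let $\mu_r$ be the law
of the subset that contains each element independently with probability
$r$. We write $\KL$ for relative entropy.

\begin{lemma}[Small relative entropy removes few elements]
\label{lem:coupling}
Let $0<r,w<1$, and let $\nu$ be any law on subsets of the ground set.
There is a coupling of $\omega\sim\nu$ and $\omega'\sim\mu_{(1-w)r}$ such
that
\[
\E|\omega'\setminus\omega|\le\frac{\KL(\nu\|\mu_r)}{2w}.
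\]
\end{lemma}

\begin{proof}
Process the elements in a fixed order, drawing an independent uniform
$\xi\in[0,1]$ for each. Let $a$ be the conditional $\nu$-probability that
the current element is in $\omega$, given the earlier memberships in
$\omega$. Put it in $\omega$ if $\xi\le a$, and in $\omega'$ if
$\xi\le(1-w)r$. It cannot enter $\omega'\setminus\omega$ if $a\ge r$. If
$a<r$, it does so with probability
\[
\max\{0,(r-a)-wr\}\le\frac{(r-a)^2}{4wr}
\le\frac{\KL(\operatorname{Ber}(a)\|\operatorname{Ber}(r))}{2w}.
\]
For the last step, the divergence and its derivative in $a$ vanish at
$a=r$, and its second derivative is at least $1/r$ on $(0,r]$. Sum over
the elements and use the chain rule for relative entropy.
\end{proof}

\subsection{The Algorithm and Its Analysis}
\label{sec:algorithm}

Let $S=(X_1,\ldots,X_n)$, where each $X_u$ is a subspace of dimension at
most $s$. A set $\omega\subseteq[n]\times[t]$ defines a list
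$\mathcal U(\omega)$ by $U_g=\sum_{u:(u,g)\in\omega}X_u$. When
$\omega\sim\mu_r$, the members of this list are the spans of $t$
independent $r$-subsamples.

\begin{algorithm}[H]
\caption{Private capture of the typical span}
\label{alg:iterate}
\begin{algorithmic}[1]
\Require Dataset $S$ of length $n$; parameters
$d,s,\varepsilon,\delta,\beta$.
\State $L\gets\lceil\log_2(2d/\beta)\rceil$,\quad $w\gets1/(8L)$,\quad
$t\gets(\lceil s\Lambda\rceil+100L)/w^2$,\quad $V_0\gets\{0\}$.
\For{$i=1,\ldots,L$}
\State $r_i\gets(1-w)^{i-1}\varepsilon/(2Lt)$,\quad
$\tau_i\gets(3i-2)wt$.
\State Define $\Gamma(\omega)=V_{i-1}+\Psi_{\tau_i}(\mathcal U(\omega))$
and $h(\omega)=\dim\Gamma(\omega)-\dim V_{i-1}$.
\State Draw $\omega\subseteq[n]\times[t]$ with probability proportional to
$\mu_{r_i}(\omega)\,\delta^{h(\omega)}$.
\State $V_i\gets\Gamma(\omega)$.
\EndFor
\State \Return $V_L$.
\end{algorithmic}
\end{algorithm}

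\begin{proof}[Proof of Theorem~\ref{thm:random}]
Lemma~\ref{lem:maximizer} shows that $V_L\subseteq\spn(S)$.

\paragraph{Privacy.}
Fix a round $i$ and the subspace $V_{i-1}$. For a set $\mathcal E$ of
subspaces, let
\[
Z_S(\mathcal E)=\E_{\omega\sim\mu_{r_i}}
\bigl[\delta^{h(\omega)}\mathbf 1\{\Gamma(\omega)\in\mathcal E\}\bigr].
\]
Let $Z_S$ be its value on the set of all subspaces, so that
$\Pr_S[V_i\in\mathcal E]=Z_S(\mathcal E)/Z_S$.

Let $S'$ be $S$ with one record inserted. Under $\mu_{r_i}$, the new
record belongs to at least one subsample with probability
$\pi\le tr_i\le\varepsilon/(2L)$, independently of the other records. By
Lemma~\ref{lem:maximizer}, including it either leaves $\Gamma$ unchanged
or raises $h$ by at least one. Therefore
\[
(1-\pi)Z_S(\mathcal E)\le Z_{S'}(\mathcal E)
\le Z_S(\mathcal E)+\pi\delta Z_S,
\qquad
(1-\pi)Z_S\le Z_{S'}\le Z_S.
\]
Dividing gives
\[
\Pr_{S'}[V_i\in\mathcal E]\le
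\frac{\Pr_S[V_i\in\mathcal E]+\pi\delta}{1-\pi},
\qquad
\Pr_S[V_i\in\mathcal E]\le\frac{\Pr_{S'}[V_i\in\mathcal E]}{1-\pi}.
\]
Since $\pi\le1/2$, we have $1/(1-\pi)\le\min\{2,e^{2\pi}\}$. Each round is
thus $(\varepsilon/L,\delta/L)$-differentially private, and composition
gives the claim.

\paragraph{Reference subspaces.}
Suppose that $E=\spn(S)$ has dimension at most $d$. Define $r_{L+1}$ by
the same formula as the other rates. For $0\le i\le L$, let
$\theta_i=3iw$, let $U^{(i)}$ be the span of an $r_{i+1}$-subsample, and
let $P_i$ maximize
\[
\E\dim(W\cap U^{(i)})-\theta_i\dim W
\]
over $W\subseteq E$. A maximizer exists because this function takes
finitely many values. Note that $wt$ is an integer and that
\[
\tau_i=(\theta_{i-1}+w)t=(\theta_i-2w)t.
\]

We have $r_{L+1}\ge\frac78r_1\ge\varepsilon/(4Lt)=p$ and $\theta_L=3/8$.
If some $x\notin P_L$ lay in $U^{(L)}$ with probability at least $1/2$,
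adding it to $P_L$ would raise the objective by at least $1/8$. Hence
$K_p(S)\subseteq P_L$. It remains to bound
\[
d_i=\dim(P_i+V_i)-\dim V_i,
\]
the number of dimensions of $P_i$ that are missing after round $i$.

Let $\zeta$ be as in Lemma~\ref{lem:chernoff}. Since $w^2t\ge100L$,
$d^2/\beta\le4^L$, and $L^2\le4^L$,
\begin{equation}
\frac{8d\zeta}{\beta}\le10240\cdot16^Le^{-12.5L}<1.
\label{eq:zeta}
\end{equation}

\paragraph{The cost of reweighting.}
Condition on $V_{i-1}$, and let $\nu$ be the law of $\omega$ in round $i$.
First consider $\omega\sim\mu_{r_i}$. Write
$f=f_{\mathcal U(\omega),\tau_i}$ and
$\Psi=\Psi_{\tau_i}(\mathcal U(\omega))$. By~\eqref{eq:super} and
Lemma~\ref{lem:twosided}(1), with probability at least $1-\zeta$,
\[
f(\Psi)-f(\Psi\cap P_{i-1})\le f(\Psi+P_{i-1})-f(P_{i-1})\le0.
\]
On this event the minimality of $\Psi$ gives $\Psi\subseteq P_{i-1}$, so
$h(\omega)\le d_{i-1}$. It follows that
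$Z_S\ge(1-\zeta)\delta^{d_{i-1}}$. Since
$\nu(\omega)\le\mu_{r_i}(\omega)/Z_S$ for every $\omega$,
\begin{equation}
\KL(\nu\|\mu_{r_i})\le\log(1/Z_S)\le\Lambda d_{i-1}+2\zeta.
\label{eq:kl}
\end{equation}

\paragraph{Halving the missing dimension.}
Now couple $\omega\sim\nu$ with $\omega'\sim\mu_{r_{i+1}}$ by
Lemma~\ref{lem:coupling}. Define $f$ and $\Psi$ from $\omega$ as before,
and put $W=P_i\cap\Psi$ and $\ell=\dim P_i-\dim W$. Since
$\Psi\subseteq V_i$, we have $d_i\le\ell$. By~\eqref{eq:super},
$f(P_i)-f(W)\le f(P_i+\Psi)-f(\Psi)\le0$. Equivalently,
$\partial_{\mathcal U(\omega)}(W,P_i)\le\tau_i\ell$.

Pass from $\omega$ to $\omega\cup\omega'$, and then to $\omega'$. Each
added pair raises the dimension of one member of the list by at most $s$.
Hence~\eqref{eq:inc2} gives
\[
\partial_{\mathcal U(\omega')}(W,P_i)
\le\tau_i\ell+s|\omega'\setminus\omega|.
\]
By Lemma~\ref{lem:twosided}(2), the left side is at least
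$(\tau_i+wt)\ell$ except with probability $\zeta$. That lemma covers all
subspaces of $P_i$ simultaneously, so the dependence between $W$ and
$\omega'$ does not matter. Thus
$\ell\le s|\omega'\setminus\omega|/(wt)$ except with probability $\zeta$,
and $\ell\le d$ always. Using~\eqref{eq:kl}, $w^2t\ge s\Lambda$, and
$\Lambda\ge1$,
\[
\E[d_i\mid V_{i-1}]
\le\frac{s(\Lambda d_{i-1}+2\zeta)}{2w^2t}+d\zeta
\le\frac{d_{i-1}}2+2d\zeta.
\]
Since $d_0\le d$, iteration and~\eqref{eq:zeta} give
$\E d_L\le2^{-L}d+4d\zeta\le\beta$. The integer $d_L$ is therefore zero
with probability at least $1-\beta$. In that case
$K_p(S)\subseteq P_L\subseteq V_L$, which proves part~(1).

\paragraph{The lower bound.}
Let $m=\lfloor\Lambda/(2\varepsilon)\rfloor\ge2$. Take the flag of
Lemma~\ref{lem:infinite} with $N=s$ and $\gamma=\delta/\varepsilon$, and
let block $j$ consist of $m$ copies of the record $F_j$. Suppose that
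$p\ge1/(sm)$. A $p$-subsample is then nonempty with probability at least
$1-1/e$, so $F_1\subseteq K_p(S)$. Since $\spn(S)=F_s$, every subspace
that captures $K_p(S)$ has a descent. By Lemma~\ref{lem:descent}, a
descent has probability at most $2s\sqrt\delta/\varepsilon\le1/10$. A
successful algorithm must therefore have $p<1/(sm)$, which proves
part~(2).
\end{proof}

\subsection{From Typical Spans to Learning}
\label{sec:shift}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Replace each positive example by its span and each negative example by
$\{0\}$. Run Algorithm~\ref{alg:iterate} with $s=1$, and replace its
output by $\{0\}$ if its dimension exceeds $d$. This learner is private
and proper. On a sample labeled by $V_*$, its output lies in $V_*$ and the
last replacement never occurs.

Let $H$ be the set of vectors that the span learner contains with
probability at least $1/2$ after $n_0$ examples. Choose a basis of
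$\spn(H)$ from $H$. For each basis vector $x$, let $\varphi_x(S)$ be the
fraction of $n_0$-element sets of positions whose span contains $x$. This
is a $U$-statistic of order $n_0$ with a $\{0,1\}$-valued kernel and mean
at least $1/2$. Hoeffding's inequality for such
statistics~\cite[Section~5a]{Hoeffding63} bounds the probability of a
downward deviation $a$ by $\exp(-2\lfloor n/n_0\rfloor a^2)$. Since
$\lfloor n/n_0\rfloor\ge8L$, all basis vectors have $\varphi_x(S)\ge1/4$,
except with probability at most $de^{-L}\le\beta$.

Fix such a sample. The size of a $(p/8)$-subsample is binomial with mean
at least $n_0$, so it is at least $n_0$ with probability at least $1/2$.
Given its size, the subsample is uniform. It therefore spans $x$ with
probability at least $1/8$. The union of eight independent such subsamples
has rate at most $p$, and spans $x$ with probability at least
$1-(7/8)^8>1/2$. Hence $H\subseteq K_p(S)$.

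By Theorem~\ref{thm:random}, the output contains $H$ with probability at
least $1-2\beta$. Its error under any test distribution $\mathcal Q$ is
then at most $\mathcal Q(V_*\setminus H)$. The span learner misses each
point of $V_*\setminus H$ with probability more than $1/2$, so its
expected error is at least $\mathcal Q(V_*\setminus H)/2$.
\end{proof}

\appendix
\section{Consequences for Linear Equations}
\label{sec:equations}

Following~\cite{KMMST25,MY26}, encode an equation $a^\top z=y$ in $d$
variables as the vector $(a,-y)\in\F^{d+1}$. The equations implied by a
consistent system are exactly those in its span.

\begin{corollary}
Consider privacy under the insertion or deletion of one equation.
\begin{enumerate}
\item For $\F,d,m$ as in Theorem~\ref{thm:single}, there is a distribution
on consistent systems of $md$ equations, each paired with an equation
implied by every $d$ of them, such that the assignment returned by any
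$(\varepsilon,\delta)$-differentially private solver violates the paired
equation with probability at least $3/4$.
\item Let $p$ be as in Theorem~\ref{thm:random}(1) with $s=1$. Over any
field there is an $(\varepsilon,\delta)$-differentially private solver
with the following guarantee on every consistent system. With probability
at least $1-\beta$, its assignment satisfies all equations that a
$p$-subsample implies with probability at least $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, use the pair $(S,x)$ constructed for
Theorem~\ref{thm:single}. The system is consistent because
$e_{d+1}\notin F_d$. An assignment $z$ defines the hyperplane
$V=\{u:u^\top(z,1)=0\}$, and it satisfies the equation $x$ exactly when
$x\in V$. By Theorem~\ref{thm:single}, this has probability at most $1/4$.

For the second part, run Algorithm~\ref{alg:iterate}. By a fixed rule,
return a solution of the equations in $V_L$, or zero if there is none. A
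consistent system has rank at most $d$, and $V_L$ lies in its span, so a
solution exists. When $K_p(S)\subseteq V_L$, it satisfies all the stated
equations.
\end{proof}

\end{document}
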